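# A Short Pathwise Proof of Convergence for Thompson Sampling and Optimistic Bayesian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a contextual bandit must try every action often enough to learn its value, yet spend almost all of its time on good actions. May, Korda, Lee and Leslie (2012) showed that Local Thompson Sampling (LTS) and Optimistic Bayesian Sampling (OBS) both strike this balance: their average reward is asymptotically optimal, almost surely.

We give a short proof that covers both algorithms. An elementary strong law turns the hypotheses into statements about one sample path, after which exploration and optimality each follow from a deterministic inequality. The coupling construction and the extended Borel-Cantelli lemma are no longer needed, and neither are three of the original hypotheses.

We interpret posterior consistency in the conditional sense used in the original proof. Under the weaker, unconditional interpretation we prove convergence in probability and show that almost sure convergence can fail.

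**Keywords:** contextual bandits, Thompson sampling, optimism, average reward, strong consistency

## 1. Introduction

A learner who sees only the rewards of its own choices risks abandoning a good action on the strength of a few unlucky observations. Thompson (1933) proposed to guard against this by randomising according to the posterior distribution. May et al. (2012) studied a contextual form of this rule, LTS, and introduced an optimistic variant, OBS. Their main result (their Theorems 1 and 2) is that both rules meet the average reward criterion of Yang and Zhu (2002). It presupposes no particular regression model and no rate of learning, and it allows approximate posteriors.

This article gives a simpler proof of that result. The proof is contained in §3.1 and §3.2. The only limit theorem it quotes is the classical strong law: averages of independent, identically distributed, integrable random variables converge almost surely to their mean. The later sections concern the interpretation of the hypotheses and play no part in the proof.

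### 1.1 Problem Formulation

At each time $t=1,2,\ldots$ the agent sees a regressor $x_t\in\mathcal X$, chooses $a_t$ from a finite set $\mathcal A$, and receives the reward $f_{a_t}(x_t)$ plus zero mean noise. The regressors are independent and identically distributed, and the functions $f_a$ are fixed but unknown. The history $I_t$ consists of the prior information and all regressors, actions and rewards before time $t$. Let $n_{t,a}$ count the plays of $a$ before time $t$, and put

$$\mathcal A^{\inf}=\{a: n_{t,a}\to\infty\},\qquad f^*=\max_a f_a,\qquad \Delta_t=f^*(x_t)-f_{a_t}(x_t).$$

Rewards have a common support $\mathcal S\subseteq\mathbb R$, which may be unbounded. As in May et al. (2012), each $f_a$ takes values in $(\inf\mathcal S,\sup\mathcal S)$, and

$$m:=\sup_{x\in\mathcal X}f^*(x)<\sup\mathcal S. \tag{1}$$

The criterion to be proved is

$$\frac{\sum_{t=1}^T f_{a_t}(x_t)}{\sum_{t=1}^T f^*(x_t)}\xrightarrow{\text{a.s.}}1\quad\text{as }T\to\infty. \tag{2}$$

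We assume that

$$\mathbb E|f_a(x_1)|<\infty\ \text{ for all }a,\qquad \mathbb E f^*(x_1)\neq0. \tag{3}$$

May et al. use these conditions tacitly, the first in their displays (23)–(25) and the second in their final division. Both are automatic for non-negative rewards, and neither can be omitted (§4.3).

### 1.2 Proof Motivation

Both algorithms give each action a score and play an action of highest score. From some time onwards, the action played always belongs to $\mathcal A^{\inf}$. Such actions are learned, so the winning score is usually accurate, and hence rarely much above $m$. Since the winning score is the largest, *every* score is rarely much above $m$. An abandoned action, however, would keep its uncertainty and produce high scores with positive frequency. So no action is abandoned, all scores become accurate, and the average regret vanishes.

This reasoning never requires a bound on the probability of playing a specified action. That is the main saving.

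### 1.3 Related Work

The closest work is May et al. (2012), which contains the only proof at this generality that we know of. To obtain infinite exploration, they arrange for one neglected action to beat all of its rivals, multiply the resulting conditional probabilities, and apply the extended Borel-Cantelli lemma. For OBS this step needs a further argument and a further assumption. They then obtain (2) from a second product bound and a coupling with an independent sequence of actions. We keep their division into finitely and infinitely played actions, their use of a level above all mean rewards, and their observation that accurate scores give a nearly optimal choice.

Yang and Zhu (2002) prove (2) for an annealed $\varepsilon$-greedy rule, and Arya and Yang (2019) extend this to delayed rewards. There, exploration is built into the rule, and the regret of the greedy action is bounded by estimation errors, as in (6) below. Russo (2016, Proposition 4) establishes, for non-contextual posteriors, the same kind of dichotomy between learned and neglected actions that is assumed here.

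Passing from conditional probabilities to frequencies by a martingale limit theorem is standard. Kalkanlı and Özgür (2020) do so for exact Thompson sampling, and deduce consistency from an assumption of sublinear Bayesian regret. Kundu et al. (2026) study randomised treatment allocation by using the extended Borel-Cantelli lemma for exploration and then a martingale strong law for the allocation proportions. We apply the strong law to the *scores*, before considering the actions, and this makes the exploration step deterministic as well.

Finite-time regret bounds are known for particular models (Kaufmann et al., 2012; Agrawal and Goyal, 2013). They rely on quantitative concentration, which the present hypotheses do not supply. The argument of Agrawal and Goyal that *some* insufficiently explored action is likely to be played is a precedent for not singling out one action.

## 2. Algorithms

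Let $p_a(\cdot\mid I_t,x_t)$ be the posterior distribution of $f_a(x_t)$, or an approximation to it. Let $\hat f_{t,a}(x_t)$ be an estimate of $f_a(x_t)$ computed from $I_t$ and $x_t$, normally the posterior mean. At time $t$, both algorithms draw a fresh sample $Q^{\rm Th}_{t,a}\sim p_a(\cdot\mid I_t,x_t)$ for each action.

**Algorithm 1 (LTS)** Set $Q_{t,a}=Q^{\rm Th}_{t,a}$ and play $a_t\in\operatorname{argmax}_a Q_{t,a}$.

**Algorithm 2 (OBS)** Set $Q_{t,a}=\max\big(Q^{\rm Th}_{t,a},\hat f_{t,a}(x_t)\big)$ and play $a_t\in\operatorname{argmax}_a Q_{t,a}$.

We call $Q_{t,a}$ the *score* of action $a$. Ties may be broken in any way.

## 3. Analysis

Let $\mathcal F_t$ be generated by $I_t$, $x_t$ and the samples drawn before time $t$. Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal F_t$. Because the samples are fresh, $Q_{t,a}$ has the same law given $\mathcal F_t$ as given $(I_t,x_t)$. It is also $\mathcal F_{t+1}$-measurable.

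### 3.1 LTS Algorithm Analysis

The first assumption says that an abandoned action keeps some chance of a high sample.

**Assumption 1** *For every action $a$ and every $M\in(\inf\mathcal S,\sup\mathcal S)$,*

$$\liminf_{t\to\infty}\mathbb P_t(Q^{\rm Th}_{t,a}>M)>0\quad\text{almost surely on }\{a\notin\mathcal A^{\inf}\}.$$

This is weaker than Assumption 1 of May et al. Theirs bounds both $\mathbb P_t(Q^{\rm Th}_{t,a}>M)$ and $\mathbb P_t(Q^{\rm Th}_{t,a}<M)$ away from zero, following any history, for as long as $a$ is not played.

The second assumption says that an action played infinitely often is learned.

**Definition 1** *A sequence of random variables $V_t$ is consistent for action $a$ if, for every $\delta>0$,*

$$\mathbb P_t\big(|V_t-f_a(x_t)|>\delta\big)\to0\quad\text{almost surely on }\{a\in\mathcal A^{\inf}\}. \tag{4}$$

**Assumption 2** *For every action $a$, the samples $Q^{\rm Th}_{t,a}$ are consistent for $a$.*

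Together with (1), this corresponds to Assumptions 2 and 4 of May et al. They write it as convergence in probability as $n_{t,a}\to\infty$. Their displays (3) and (11) use it in the following form: after a finite random time, the error is below $\delta$ with conditional probability above $1-\delta$. As $\delta$ is arbitrary, this is equivalent to (4). The unconditional interpretation is treated in §3.3 and §4.2.

Our tool is the strong law for bounded martingale differences. We include its classical proof.

**Lemma 1** *If $Y_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable for each $t$, then $\frac1T\sum_{t=1}^T(Y_t-\mathbb E_tY_t)\to0$ almost surely.*

**Proof** Let $W_T$ denote the sum. Its terms are orthogonal and at most 1 in absolute value, so $\mathbb EW_T^2\le T$. Hence $\mathbb E\sum_k(W_{k^2}/k^2)^2\le\sum_kk^{-2}<\infty$, and so $W_{k^2}/k^2\to0$ almost surely. For $k^2\le T<(k+1)^2$ we have $|W_T-W_{k^2}|\le2k$, which gives the result. ■

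For a non-negative sequence, define the upper mean

$$\langle y_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Ty_t.$$

It is monotone, subadditive and positively homogeneous, and it ignores finitely many terms. Using (1), fix $\eta\in(0,1]$ with $M:=m+\eta<\sup\mathcal S$. Define the capped error of a score by

$$e_{t,a}=\min\big(1,|Q_{t,a}-f_a(x_t)|\big).$$

The next lemma involves no probability.

**Lemma 2** *Take any sequence of regressors, scores and actions with $a_t\in\operatorname{argmax}_aQ_{t,a}$. Suppose that*

*(i) $\langle e_{t,a}\rangle=0$ for every $a\in\mathcal A^{\inf}$;*

*(ii) $\langle\mathbf 1\{Q_{t,a}>M\}\rangle>0$ for every $a\notin\mathcal A^{\inf}$.*

*Then $\mathcal A^{\inf}=\mathcal A$ and $\langle\min(1,\Delta_t)\rangle=0$.*

**Proof** Let $a$ be any action. If $Q_{t,a}>M$, then $Q_{t,a_t}>M\ge f_{a_t}(x_t)+\eta$, so $e_{t,a_t}\ge\eta$. Since $\mathcal A$ is finite, $a_t\in\mathcal A^{\inf}$ for all large $t$. For such $t$,

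$$\eta\,\mathbf 1\{Q_{t,a}>M\}\ \le\ e_{t,a_t}\ \le\sum_{b\in\mathcal A^{\inf}}e_{t,b}. \tag{5}$$

The right side has upper mean zero by (i), so (ii) forces $a\in\mathcal A^{\inf}$. Thus $\mathcal A^{\inf}=\mathcal A$.

Now let $a_t^*$ maximise $f_a(x_t)$. Since $Q_{t,a_t}\ge Q_{t,a_t^*}$,

$$\Delta_t\le\big(f_{a_t^*}(x_t)-Q_{t,a_t^*}\big)+\big(Q_{t,a_t}-f_{a_t}(x_t)\big). \tag{6}$$

Hence $\min(1,\Delta_t)\le e_{t,a_t^*}+e_{t,a_t}\le2\sum_{b\in\mathcal A}e_{t,b}$. This has upper mean zero, because (i) now applies to every action. ■

**Theorem 1** *Under Assumptions 1 and 2, LTS almost surely plays every action infinitely often, and it satisfies criterion (2).*

**Proof** For every $\delta>0$ we have $\mathbb E_te_{t,a}\le\delta+\mathbb P_t(|Q_{t,a}-f_a(x_t)|>\delta)$. By Assumption 2, therefore, $\mathbb E_te_{t,a}\to0$ almost surely on $\{a\in\mathcal A^{\inf}\}$. Lemma 1 with $Y_t=e_{t,a}$ turns this into (i). Likewise, Lemma 1 with $Y_t=\mathbf 1\{Q_{t,a}>M\}$ turns Assumption 1 into (ii). So the conclusions of Lemma 2 hold almost surely.

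To remove the cap on $\Delta_t$, let $D=f^*-\min_af_a$. As $0\le\Delta_t\le D(x_t)$, for every integer $K\ge1$ we have

$$\Delta_t\le K\min(1,\Delta_t)+(D(x_t)-K)^+.$$

Lemma 2 and the classical strong law give $\langle\Delta_t\rangle\le\mathbb E(D(x_1)-K)^+$ almost surely. Since $D(x_1)$ is integrable, letting $K\to\infty$ yields $\langle\Delta_t\rangle=0$. Finally, the ratio in (2) equals

$$1-\frac{T^{-1}\sum_{t=1}^T\Delta_t}{T^{-1}\sum_{t=1}^Tf^*(x_t)},$$

and the denominator tends almost surely to $\mathbb Ef^*(x_1)\ne0$. ■

### 3.2 OBS Algorithm Analysis

OBS also uses the point estimates, so it needs Assumption 3 of May et al., interpreted in the same way.

**Assumption 3** *For every action $a$, the estimates $\hat f_{t,a}(x_t)$ are consistent for $a$.*

**Theorem 2** *Under Assumptions 1–3, OBS almost surely plays every action infinitely often, and it satisfies criterion (2).*

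**Proof** The OBS scores satisfy $Q_{t,a}\ge Q^{\rm Th}_{t,a}$ and

$$|Q_{t,a}-f_a(x_t)|\le|Q^{\rm Th}_{t,a}-f_a(x_t)|+|\hat f_{t,a}(x_t)-f_a(x_t)|. \tag{7}$$

So Assumptions 1 and 2 hold with $Q_{t,a}$ in place of $Q^{\rm Th}_{t,a}$, and the proof of Theorem 1 applies unchanged. ■

This completes the proof of both theorems of May et al. (2012).

### 3.3 Unconditional Consistency

One could instead understand consistency to mean only that, for every $\delta>0$,

$$\mathbb P\big(|V_t-f_a(x_t)|>\delta,\ a\in\mathcal A^{\inf}\big)\to0. \tag{8}$$

Almost sure convergence is then false in general (§4.2), but the same argument gives convergence in probability.

**Proposition 1** *If (8) replaces (4), then Theorems 1 and 2 hold with convergence in probability in (2).*

**Proof** By (8), together with (7) in the case of OBS, we have $\mathbb E[e_{t,a}\mathbf 1\{a\in\mathcal A^{\inf}\}]\to0$. Hence $\mathbf 1\{a\in\mathcal A^{\inf}\}\,T^{-1}\sum_{t\le T}e_{t,a}\to0$ in mean. Any increasing sequence of horizons $T$ therefore has a subsequence along which this convergence is almost sure for every $a$.

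Redefine $\langle\cdot\rangle$ as the upper limit of the averages along that subsequence. It retains the properties used in Lemma 2, and (i) holds almost surely. So does (ii), since Lemma 1 and Assumption 1 give the relevant averages a positive *lower* limit. The proof of Theorem 1 now gives $\mathcal A^{\inf}=\mathcal A$ almost surely, and (2) along the subsequence. As the initial sequence of horizons was arbitrary, the ratio converges to 1 in probability. ■

## 4. Case Studies

We check the assumptions in the basic example, and then show why (4) and (3) are needed. The counterexamples use sampling distributions that are not exact posteriors, which the theorems of May et al. expressly allow (see their Section 5). In both, the reward noise is standard Gaussian, so $\mathcal S=\mathbb R$, and the samples for different actions are drawn independently.

### 4.1 Bernoulli Bandit

This verification follows May et al. Let action $a$ give independent Bernoulli rewards with mean $f_a\in(0,1)$, and use independent uniform priors. After $s$ successes in $n$ plays, the posterior is $\mathrm{Beta}(s+1,n-s+1)$.

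If $a$ is played finitely often, its posterior is eventually a fixed law with support $[0,1]$, which gives Assumption 1. Otherwise the posterior mean $(s+1)/(n+2)$ tends almost surely to $f_a$, by the strong law for the successive rewards of $a$. This gives Assumption 3. The posterior variance is at most $1/(n+3)$, so Chebyshev's inequality gives Assumption 2.

### 4.2 Rare Periods of Error

Let $f_1\equiv2$ and $f_2\equiv1$, with $x_t$ uniform on $[0,1]$. For $k\ge1$, call the block of times $2^{k-1}\le t<2^k$ *bad* if $x_{2^{k-1}}\le1/k$. Set $\hat f_{t,a}=f_a$, except that $\hat f_{t,1}=0$ in bad blocks, and draw

$$Q^{\rm Th}_{t,a}\sim N\big(\hat f_{t,a},\,1/(1+n_{t,a})\big).$$

The means are bounded and the variance is constant while $a$ is not played, so Assumptions 1 and 5 of May et al. hold. For $t$ in block $k$ and any $n\ge1$, Chebyshev's inequality bounds the probability in (8) by

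$$\frac1k+\mathbb P\big(n_{t,a}<n,\ a\in\mathcal A^{\inf}\big)+\frac1{n\delta^2}.$$

Letting $t\to\infty$ and then $n\to\infty$ proves (8), both for the samples and for their means.

**Proposition 2** *In this example, under either algorithm, the ratio in (2) almost surely has lower limit at most $7/8$.*

**Proof** The action with the larger $\hat f_{t,a}$ is played with conditional probability at least $1/2$. For LTS this follows from Gaussian symmetry. For OBS, that action wins whenever its rival's sample falls below the rival's mean.

The blocks are bad independently with probabilities $1/k$, so almost surely infinitely many are bad. At the last time $T$ of a bad block, $\sum_{t\le T}\mathbb P_t(a_t=2)\ge T/4$. Lemma 1 then gives $\langle\mathbf 1\{a_t=2\}\rangle\ge1/4$. The ratio in (2) is $1-\frac1{2T}\sum_{t\le T}\mathbf 1\{a_t=2\}$, and the claim follows. ■

Indexing unconditional consistency by the number of plays, rather than by time, does not exclude this example. With probability tending to one as $n\to\infty$, the three blocks meeting $[n,4n]$ are all good and, by Lemma 1, action 1 is played more than $n$ times in that interval. Every time $t$ with $n_{t,1}=n$ then lies in a good block.

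### 4.3 Degenerate and Heavy-Tailed Mean Rewards

If $f^*\equiv0$, the ratio in (2) is undefined, so the second condition in (3) cannot be omitted.

For the first condition, let $x_t$ be uniform on $(0,1]$, with $f_1\equiv1$ and $f_2(x)=-x^{-2}$. Draw $Q^{\rm Th}_{t,1}\sim N(1,1/(1+n_{t,1}))$. With probability $(1+n_{t,2})^{-1/2}$, which is at least $t^{-1/2}$, draw $Q^{\rm Th}_{t,2}\sim N(1,1)$. Otherwise set $Q^{\rm Th}_{t,2}=f_2(x_t)$. Then Assumption 2 holds, as does the two-sided Assumption 1 of May et al.

Under LTS, the event $\{a_t=2,\ x_t\le t^{-1/2}\}$ has probability at least $1/(2t)$ given $I_t$. Since $\prod_{t\ge T}(1-1/(2t))=0$ for every $T$, it occurs infinitely often almost surely. Whenever it occurs, $\Delta_t>t$, so the ratio in (2) at time $t$ is negative.

## 5. Discussion

The convergence of LTS and OBS comes down to Lemma 1, inequalities (5) and (6), and a truncation. The argument does without three hypotheses of the original proof:

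- the lower-tail half of Assumption 1 of May et al.;
- their Assumption 5, which keeps the estimates of unplayed actions away from $\sup\mathcal S$;
- conditional independence of the samples across actions.

The original exploration argument needs all three to make a specified neglected action win. In (5) it does not matter which action wins.

Two further features of the original analysis carry over. First, the exploration step does not use the fact that $f_a$ is the true mean reward. It therefore applies when a misspecified model converges to other functions satisfying the same range conditions. Second, independence of the regressors is used only to average $f^*(x_t)$ and $(D(x_t)-K)^+$, so stationary ergodic regressors would serve equally well.

As in the original theorems, consistency of the regression procedure is a hypothesis, and it must be checked separately for each model.
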